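# CellEmbedding: Asymptotically Optimal Worst-Case Error for Succinct Metric Embedding and Metric Nearness

Claude

*Autonomous unpublished manuscript*

## Abstract

MetricEmbedding stores a distance matrix as a tropical inner product of thin matrices. We determine how accurate this or any other succinct representation can be in the worst case, measured by normalized mean squared error (NMSE) as the number $N$ of points grows. For metric inputs the answer is
$$\lambda=\frac{9-\sqrt{65}}{8}=0.1172\ldots$$
Every metric has a metric-preserving tropical embedding with signed factors, width independent of $N$, and NMSE at most $\lambda+\varepsilon$. No representation with $o(N^2)$ bits, rank $o(N)$, or tropical width $o(N/\log N)$ guarantees a smaller constant. For Metric Nearness with non-negative inputs, the optimal worst-case excess NMSE of such a representation over the exact solution is $1/3$. For algorithms that adaptively read a fraction $\rho+o(1)$ of a metric, the optimal worst-case expected NMSE tends to $\max\{(1-2\rho)\lambda,\,(1-\rho)/9\}$. All three upper bounds come from one theorem that reduces arbitrary metrics to two blocks of points. Our widths are exponential in $\mathrm{poly}(1/\varepsilon)$.

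## 1. Introduction

A distance matrix on $N$ points has quadratically many entries, so large applications replace it with something smaller. Cao et al. (2025) propose MetricEmbedding, which outputs the max-plus product of a non-negative $N\times k$ matrix with its transpose, with the diagonal removed. The output is always a metric. They use it to compress metrics and to approach the Metric Nearness Problem (Brickell et al., 2008).

Their evidence on accuracy is experimental. They report error rates below 10% on five kinds of distance matrices, and an NMSE within 0.07 of the feasible projection solvers on random nearness instances. This leaves open what a better architecture or optimizer could guarantee on every input.

For arbitrary real matrices, a succinct representation can miss almost all of the squared norm. For metrics, the triangle inequality prevents this. The best previous bound we know comes from spanners. A subgraph with $O(N^{3/2})$ edges preserves all distances within a factor 3 (Althöfer et al., 1993), and halving its distances gives NMSE at most $1/4$.

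We find the exact limits. Our contributions are:

1. **Embedding.** The optimal worst-case NMSE of a succinct representation of a metric is asymptotically $\lambda$. It is reached within $\varepsilon$ by a tropical embedding of width $2^{\mathrm{poly}(1/\varepsilon)}$, stored in $O_\varepsilon(N)$ bits and one scale factor. This requires weakening non-negativity of the factors $A,B$ to $A+B\ge0$.

2. **Metric Nearness.** For non-negative inputs, a succinct output costs an additive $1/3$ in NMSE, asymptotically and in the worst case.

3. **Partial observation.** We give the full asymptotic tradeoff between adaptive queries and expected NMSE. The hard instance changes from two blocks to one when about 4.95% of the entries are read.

## 2. Preliminary

**Metric Matrices and Error**

A *metric matrix* is symmetric and non-negative, has zero diagonal, and satisfies the triangle inequality. We normalize inner products so that $\langle X,Y\rangle=N^{-2}\sum_{ij}X_{ij}Y_{ij}$ for matrices and $\langle r,s\rangle=N^{-1}\sum_i r_is_i$ for vectors. The NMSE of $X$ for a target $D\neq0$ is $\|D-X\|^2/\|D\|^2$. We write $Y^{\rm off}$ for $Y$ with its diagonal set to zero, and $y_+=\max(y,0)$.

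A *dissimilarity matrix* $D$ is symmetric and non-negative with zero diagonal. Its nearest metric $M^*(D)$ is its projection onto a closed convex cone, so $\|M^*(D)\|\le\|D\|$.

**Tropical Codes**

For $A,B\in\mathbb R^{N\times k}$, let $Y=A\odot_{\max}B^T$, that is, $Y_{ij}=\max_t(A_{it}+B_{jt})$. If $A+B\ge0$, then for every $l$,
$$A_{it}+B_{jt}\le (A_{it}+B_{lt})+(A_{lt}+B_{jt})\le Y_{il}+Y_{lj}.$$
Thus $Y$ satisfies all triangle inequalities, including those with repeated indices. If $Y$ is also symmetric, it is non-negative and $Y^{\rm off}$ is a metric. MetricEmbedding, at any depth, has $A=B\ge0$.

A *tropical code of width $k$* consists of the non-negative multiples of at most $2^{kN}$ symmetric matrices, each of rank at most $k$ and of the above form with $A+B\ge0$.

**Succinct Families**

A sequence of sets $\mathcal C_N$ of real $N\times N$ matrices is *succinct* if, ignoring diagonal entries, it is of one of these kinds:

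- **(S1)** multiples of $2^{o(N^2)}$ fixed matrices;
- **(S2)** matrices of rank at most $k=o(N)$;
- **(S3)** products $A\odot_{\max}B^T$ with arbitrary real factors of width $k=o(N/\log N)$.

Kind (S1) covers any decoder that reads $o(N^2)$ bits. Tropical codes of fixed width belong to all three kinds.

## 3. Methods

### 3.1. Optimal Error Theorems

Throughout, $0<\varepsilon<1/2$. The constant $\lambda$ is the smaller root of $4\lambda^2-9\lambda+1=0$, and $\lambda>1/9$. Put
$$\Lambda(\rho)=\max\{(1-2\rho)\lambda,\ (1-\rho)/9\},\qquad 0\le\rho\le1.$$

**Theorem 1: Embedding.**

(a) For every $N$, some tropical code of width $2^{\mathrm{poly}(1/\varepsilon)}$ contains, for each metric $M$, a matrix $Y$ with
$$\|M-Y^{\rm off}\|^2\le\|M-Y\|^2\le(\lambda+\varepsilon)\|M\|^2.$$

(b) For every succinct family there are nonzero metrics $M_N$ such that $\|M_N-X\|^2\ge(\lambda-o(1))\|M_N\|^2$ for all $X\in\mathcal C_N$.

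**Theorem 2: Metric Nearness.**

(a) For every $N$, some tropical code of width $2^{\mathrm{poly}(1/\varepsilon)}$ contains, for each dissimilarity matrix $D$, a matrix $Y$ with
$$\|D-Y^{\rm off}\|^2\le\|D-M^*(D)\|^2+(\tfrac13+\varepsilon)\|D\|^2.$$

(b) For every succinct family there are nonzero dissimilarity matrices $D_N$ such that, for all $X\in\mathcal C_N$,
$$\|D_N-X\|^2\ge\|D_N-M^*(D_N)\|^2+(\tfrac13-o(1))\|D_N\|^2.$$

**Theorem 3: Queries.** Fix $\rho\in[0,1]$.

(a) A randomized algorithm reads at most $\rho N^2/2+O_\varepsilon(N)$ entries of any metric $M$ and outputs a metric $X$ with $\mathbb E\|M-X\|^2\le(\Lambda(\rho)+\varepsilon)\|M\|^2$.

(b) Every randomized adaptive algorithm that reads at most $(\rho+o(1))N^2/2$ entries has $\mathbb E\|M-X\|^2\ge(\Lambda(\rho)-o(1))\|M\|^2$ on some nonzero metric $M$.

We prove the upper bounds in this section and the lower bounds in Section 4. Two supporting lemmas are proved in the appendices.

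### 3.2. Two-Block Reduction Theorem

All laws below have finite support. Write $m(\mu)$, $v(\mu)$ and $q(\mu)=v(\mu)+m(\mu)^2$ for the mean, variance and second moment of $\mu$.

Call a pair of laws $(\mu,\nu)$ *admissible* if, for some $0\le t\le w$,
$$\operatorname{supp}\mu\subseteq[a,a+2w]\ \text{ with } a\ge w+t,\qquad \operatorname{supp}\nu\subseteq[b,b+2t]\ \text{ with } b\ge2w.$$
The boundary case $a=w+t$, $b=2w$ describes a random metric on two blocks, with law $\mu$ across the blocks and law $\nu$ inside them.

**Theorem 4:** Let $F$ be a function of laws on an interval $[0,\Delta]$. Suppose that $|F|\le C$, that $F$ is $C$-Lipschitz in total variation, and that
$$F(\mu)+F(\nu)\ge0\quad\text{for every admissible pair.}\tag{1}$$
Let $x,y,z$ be independent samples from a finite probability space, and let $\mu_{xy}=\mu_{yx}$ be laws on $[0,\Delta]$. Suppose that independent draws from $\mu_{xy},\mu_{xz},\mu_{yz}$ violate a triangle inequality with overall probability at most $\eta$. Then
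$$\mathbb E\,F(\mu_{xy})\ge-4C\eta^{1/5}.$$

**Proof:** Put $\alpha=\eta^{1/5}$. We may assume $0<\alpha<1/4$, since the case $\eta=0$ follows by a limit and larger $\alpha$ is trivial.

*Step 1: Replace laws by intervals.* For each $\mu_{xy}$, let $L$ be the least value with $\mu_{xy}([0,L])\ge\alpha$, and $U$ the greatest with $\mu_{xy}([U,\Delta])\ge\alpha$. The interval $I_{xy}=[L,U]$ has mass at least $1-2\alpha$. Let $f_{xy}$ be the infimum of $F$ over laws on $I_{xy}$. Conditioning on this interval gives
$$F(\mu_{xy})\ge f_{xy}-2C\alpha.\tag{2}$$

Call $(x,y,z)$ *good* if the upper endpoint of each of its three intervals is at most the sum of the other two lower endpoints. Given a triple that is not good, a violation has probability at least $\alpha^3$. Such triples therefore have probability at most $\alpha^2$.

*Step 2: Two negative sides force a positive third side.* Write the intervals of a good triple as $[L_e,L_e+2w_e]$, with values $f_e$, for $e=1,2,3$. Adding $L_2+2w_2\le L_1+L_3$ and $L_3+2w_3\le L_1+L_2$ gives $L_1\ge w_2+w_3$. The same holds under any permutation of the indices.

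Suppose $f_1,f_2<0$, labelled so that $w_2\le w_1$. If $L_2\ge2w_2$, every law on the second interval forms an admissible pair with itself, with $t=w=w_2$. Then (1) contradicts $f_2<0$. Hence
$$2w_2>L_2\ge w_1+w_3\ge w_2+w_3,\qquad L_3\ge w_1+w_2\ge2w_2.$$
Any laws on the second and third intervals are therefore admissible, with $w=w_2$ and $t=w_3$. So $f_2+f_3\ge0$, and in particular
$$f_3\ge\min(-f_1,-f_2).\tag{3}$$

*Step 3: Count at each level.* For $c>0$, let $G(x,y)$ and $H(x,y)$ be the indicators of $f_{xy}<-c$ and $f_{xy}>c$. Let $d(x)=\mathbb E_yG(x,y)$ and $h(x)=\mathbb E_yH(x,y)$. Let $\beta(x)$ be the probability, given $x$, that the triple is not good.

By (3), good triples satisfy $G(x,z)G(z,y)\le G(x,z)H(x,y)$. Averaging over $y,z$ and adding $\alpha d(x)$ gives
$$\mathbb E_z\,G(x,z)(d(z)+\alpha)\le d(x)(h(x)+\alpha)+\beta(x).$$
Divide by $d(x)+\alpha$ and average over $x$. Since $G$ is symmetric and $u+1/u\ge2$ for $u>0$,
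$$\mathbb EG\le\mathbb E\Big[G(x,z)\frac{d(z)+\alpha}{d(x)+\alpha}\Big]\le\mathbb EH+\alpha+\frac{\mathbb E\beta}{\alpha}\le \mathbb EH+2\alpha.$$
Integrating over $c\in(0,C)$ yields $\mathbb Ef_{xy}\ge-2C\alpha$. Together with (2), this proves the theorem. ∎

We apply Theorem 4 to two functions.

**Lemma 5:** For $\rho\in[0,1]$ and $\theta\ge0$, both of the following satisfy (1):
$$F_{\rho,\theta}(\mu)=\Lambda(\rho)\,q(\mu)+\rho\theta-\min(v(\mu),\theta),$$
$$F_{\rm near}(\mu)=q(\mu)-\tfrac9{16}m(\mu)^2-3\,\mathbb E_{\xi\sim\mu}\big(\xi-\tfrac34m(\mu)\big)_+^2.$$

The proof is in **Appendix A**. On $[0,\Delta]$, with $\theta\le\Delta^2$, both functions admit $C=O(\Delta^2)$. Indeed, the mean is $\Delta$-Lipschitz in total variation, and each integrand is bounded by $O(\Delta^2)$ and is $O(\Delta)$-Lipschitz in the mean.

### 3.3. Construction: CellEmbedding

CellEmbedding first separates the contribution of distant points. It then groups points by their rounded distances to random landmarks.

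---
**Algorithm 1** CellEmbedding

**Input:** A metric $M\ne0$ and an integer $T\ge2$.

1. Choose a uniform point $o$. Put $r_i=M_{io}$ and $\sigma=\|r\|>0$. Rescale $M$ so that $\sigma=1$.
2. Put $u_i=\min(r_i,T)$ and $M'_{ij}=\min(M_{ij},u_i+u_j)$.
3. Put $R_{ij}=\lceil TM'_{ij}\rceil/T$, $\ s_i=\lfloor T(r_i-u_i)\rfloor/T$, and $S_{ij}=s_i+s_j$.
4. Let $\ell=T^{16}$. Choose $n$ uniformly from $\{\ell,\dots,2\ell-1\}$, and independent uniform landmarks $z_1,\dots,z_n$.
5. Partition the points into *cells* according to $\tau_n(i)=(R_{iz_1},\dots,R_{iz_n})$.

**Output:** The cells, the vector $s$, and the scale.

---

For cells $P,Q$, let $\mu_{PQ}$ be the law of $R_{ij}$ for independent uniform $i\in P$ and $j\in Q$. Set $\bar R_{ij}=m(\mu_{PQ})$ on $P\times Q$.

Write $\operatorname{Av}$ for the average over pairs of cells with weights $|P||Q|/N^2$. Let $\eta$ be the violation probability of Theorem 4 when cells are sampled in proportion to their sizes.

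**Lemma 6:** Fix $o$ and use the units $\sigma=1$. The following hold with absolute implied constants.

(a) $R$ is a metric with entries in $[0,2T]$. Moreover, $\|s\|\le1$, $\|M\|\le2$, $\|R\|\le\|M\|+1/T$, and $\|M-R-S\|\le5/T$.

(b) $\mathbb E\,\eta^{1/5}=O(T^{-3})$.

(c) $\mathbb E\,|\langle R-\bar R,S\rangle|=O(1/T)$.

(d) For $\kappa\in\{1,3/4\}$, all possible matrices $\kappa\bar R+S$, over all inputs on $N$ points, lie in one tropical code of width $2^{\mathrm{poly}(T)}$.

The proof is in **Appendix B**.

Theorem 4 and Lemmas 5 and 6(b) give a random variable $\delta=O(T^2\eta^{1/5})$, with $\mathbb E\delta=O(1/T)$, such that
$$\operatorname{Av}F_{\rm near}(\mu_{PQ})\ge-\delta,\qquad \operatorname{Av}F_{\rho,\theta}(\mu_{PQ})\ge-\delta\quad\text{for all }\theta\in[0,T^2].\tag{4}$$

### 3.4. Method Analysis

In each proof we fix $o$ and use the units $\sigma=1$. An additive error $O(1/T)$ becomes $O(\sigma^2/T)$ in the original units. Since $\mathbb E_o\sigma^2=\|M\|^2$, it averages to $O(\|M\|^2/T)$. We then take $T=\Theta(1/\varepsilon)$. The case $M=0$ is trivial and is detected from any one row.

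**Proof of Theorem 1(a):** A law on $[0,2T]$ has variance at most $T^2$. So (4), with $\rho=0$ and $\theta=T^2$, gives
$$\|R-\bar R\|^2=\operatorname{Av}v\le\lambda\operatorname{Av}q+\delta=\lambda\|R\|^2+\delta.$$
Let $Y=\bar R+S$. By Lemma 6(a), $\mathbb E\|M-Y\|^2\le\lambda\|M\|^2+O(1/T)$. Some outcome thus has the required error, and Lemma 6(d) supplies the code. Removing the diagonal cannot increase the error. ∎

**Proof of Theorem 2(a):** Run the algorithm on $M=M^*(D)$. Put $Y=\frac34\bar R+S$ and $\tilde M=R+S$. Expanding the squares, and using $\bar R,S\ge0$,
$$\begin{aligned}\|\tilde M\|^2-\|Y\|^2-3\|(\tilde M-Y)_+\|^2&=\operatorname{Av}F_{\rm near}+2\langle R-\tfrac34\bar R,S\rangle\\&\ge-\delta+2\langle R-\bar R,S\rangle.\end{aligned}$$
All these norms are $O(1)$, so replacing $\tilde M$ by $M$ costs $O(1/T)$. By Lemma 6(c), some outcome satisfies, in the original units,
$$\|Y\|^2+3\|(M-Y)_+\|^2\le(1+\varepsilon)\|M\|^2.$$
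Since $D\ge0$, we have $2\langle D,M-Y\rangle\le\frac13\|D\|^2+3\|(M-Y)_+\|^2$. Therefore
$$\|D-Y\|^2-\|D-M\|^2=2\langle D,M-Y\rangle+\|Y\|^2-\|M\|^2\le\tfrac13\|D\|^2+\varepsilon\|M\|^2.$$
Now use $\|M\|\le\|D\|$, remove the diagonal, and apply Lemma 6(d). ∎

This proof starts from $M^*(D)$. It bounds the cost of a succinct output and does not give a faster nearness solver.

**Proof of Theorem 3(a):** Algorithm 1 reads only row $o$ and the landmark rows. For each unordered pair of cells, read $T^6$ further independent uniform entries, and form the empirical mean $\hat m$ and variance $\hat v\in[0,T^2]$ of $R$. So far we have used $O_T(N)$ queries, and
$$\mathbb E(\hat m-m)^2\le T^{-4},\qquad \mathbb E|\hat v-v|=O(1/T).$$

Choose $\theta\in[0,T^2]$ and symmetric $p_{PQ}\in[0,1]$ with $\operatorname{Av}p=\rho$, such that $p=1$ where $\hat v>\theta$ and $p=0$ where $\hat v<\theta$. Then
$$\operatorname{Av}(1-p)\hat v=\operatorname{Av}\min(\hat v,\theta)-\rho\theta.$$
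Replacing $\hat v$ by $v$ on both sides and applying (4) gives
$$\mathbb E\operatorname{Av}(1-p)v\le\Lambda(\rho)\|R\|^2+O(1/T).$$

Read each pair $i<j$ with the marginal probability $p_{PQ}$ of its cells. Systematic sampling does this with at most $\rho N^2/2+1$ queries. Let $X$ agree with $M$ on these pairs and on the diagonal, and set $X_{ij}=\hat m_{PQ}+S_{ij}$ elsewhere.

On the remaining entries,
$$M-X=(R-\bar R)+(\bar R-\hat m)+(M-R-S).$$
The first term, restricted to those entries, has expected squared norm at most $\mathbb E\operatorname{Av}(1-p)v$. The other two have expected squared norm $O(T^{-2})$. Hence $\mathbb E\|M-X\|^2\le\Lambda(\rho)\|M\|^2+O(1/T)$.

Finally, project $X$ onto the metric cone. This needs no queries and does not increase the distance to $M$. ∎

**Why signed factors are needed.** Take two clusters of $N/2$ points, with distance 0 inside and 1 across. A product $X$ of non-negative factors satisfies $X_{ij}\le X_{ii'}+X_{j'j}$ for $i'\ne i$ and $j'\ne j$ (Cao et al., 2025, Theorem 8). Its mean $y$ across the clusters and its off-diagonal mean $x$ inside them thus obey $y\le2x$. By Jensen's inequality, its NMSE is at least $(1-2/N)(x^2+(1-y)^2)\ge(1-2/N)/5$. For large $N$ this exceeds $\lambda$ at every width.

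## 4. Hard Instances

We use three random matrices. Each is symmetric, with zero diagonal and independent entries above it.

- **Two blocks.** Split the points into halves whose sizes differ by at most one. Distances inside a half are 2. A distance across is 3 with probability $\frac12-\lambda$, and 1 otherwise. Every triangle has sides $(2,2,2)$, $(2,1,1)$, $(2,1,3)$ or $(2,3,3)$, so this is a metric.
- **One block.** Each distance is 2 with probability $1/3$, and 1 otherwise. This is also a metric.
- **Bernoulli.** Each entry is 1 with probability $1/3$, and 0 otherwise.

*Table 1.* Limiting moments. The first ratio uses $4\lambda^2-9\lambda+1=0$.

| Instance $D$ | $\mathbb E\lVert D-\mathbb ED\rVert^2$ | $\mathbb E\lVert D\rVert^2$ | Ratio |
|---|---|---|---|
| Two blocks | $(1-4\lambda^2)/2$ | $(9-8\lambda)/2$ | $\lambda$ |
| One block | $2/9$ | $2$ | $1/9$ |
| Bernoulli | $2/9$ | $1/3$ | $2/3$ |

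**Lemma 7:** For each of these instances and each succinct family, with probability $1-o(1)$,
$$\inf_{X\in\mathcal C_N}\|D-X\|^2\ge\mathbb E\|D-\mathbb ED\|^2-o(1).$$

**Proof:** Put $Z=D-\mathbb ED$. We may replace $X$ by $X^{\rm off}$. We may also assume $\|X\|\le6$, since otherwise $\|D-X\|^2>9$. Now
$$\|D-X\|^2\ge\|Z\|^2+2\langle Z,\mathbb ED\rangle-2\langle Z,X\rangle.$$
By Hoeffding's inequality, the first two terms sum to $\mathbb E\|Z\|^2+o(1)$ with high probability.

For (S1), a fixed matrix $W$ with $\|W\|=1$ satisfies $\Pr(|\langle Z,W\rangle|>\gamma)\le2e^{-\Omega(\gamma^2N^2)}$. A union bound makes $\langle Z,X\rangle=o(1)$ uniformly.

For (S2), let $X_J$ keep only the entries in $J\times J^c$, for a uniformly random subset $J$ of the points. Then $X=4\,\mathbb E_JX_J$, and each $X_J$ has rank at most $k$ and Frobenius norm at most $6N$. A symmetric matrix with independent, bounded, centered entries has operator norm $O(\sqrt N)$ with high probability (Vershynin, 2018, Section 4.4). Thus $|\langle Z,X\rangle|=O(\sqrt{k/N})$.

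For (S3), fix a positive integer $g$. Clip the entries of $X$ to $[0,3]$ and round them down to multiples of $1/g$. This increases the squared error by at most $O(1/g)$. The result is determined by the signs of the $3gN^2k$ affine functions $A_{it}+B_{jt}-l/g$, for $1\le l\le3g$, in $2Nk$ variables. An arrangement of $n\ge d$ hyperplanes in $\mathbb R^d$ has $(O(n/d))^d$ faces. So there are $\exp(O(Nk\log(gN)))=2^{o(N^2)}$ possible results. Apply the case (S1) and let $g\to\infty$. ∎

**Proof of Theorem 1(b):** Apply Lemma 7 to the two-block instance. Its squared norm concentrates around its mean, so Table 1 gives the claim. ∎

**Proof of Theorem 2(b):** For the Bernoulli instance, with high probability $\|D\|^2=1/3+o(1)$ and every $X\in\mathcal C_N$ has squared error at least $2/9-o(1)$. The matrix with off-diagonal entries $(1+D_{ij})/3$ is a metric, and it differs from $D$ by $1/3$ in each such entry. Hence $\|D-M^*(D)\|^2\le1/9$. The gap is at least $1/9-o(1)=(\frac13-o(1))\|D\|^2$. ∎

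**Proof of Theorem 3(b):** Given the algorithm's coins and the answers it received, every unread pair keeps its original law. It therefore contributes at least its variance to the expected error. At least a fraction $1-2\rho-o(1)$ of the random pairs is unread in the two-block instance, and at least $1-\rho-o(1)$ in the one-block instance. By Table 1, one of these distributions has $\mathbb E\|M-X\|^2\ge(\Lambda(\rho)-o(1))\,\mathbb E\|M\|^2$. Some metric in its support satisfies the claimed inequality. ∎

## 5. Related work

Cao et al. (2025) characterize the matrices that non-negative max-plus products represent exactly, but prove no approximation guarantee. Cartwright and Chan (2012) study exact tropical ranks of symmetric matrices.

Bakshi and Woodruff (2018) and Indyk et al. (2019) compute, in sublinear time, a rank-$k$ approximation of a distance matrix whose NMSE is within $\varepsilon$ of the best possible at that rank. Theorem 1 complements this by showing that the worst case of that optimum tends to $\lambda$ when $k\to\infty$ and $k=o(N)$. Our random base point is used as in Indyk et al. (2019).

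Spanners, distance oracles (Thorup & Zwick, 2005) and metric sketches (Indyk & Wagner, 2017) control multiplicative distortion. Dense bipartite graph metrics and $\{1,2\}$-valued metrics are standard hard instances in this literature. Our lower bounds tune their probabilities, and the main new result is that no metric is asymptotically harder in NMSE. Kleinberg et al. (2009) use random landmarks to estimate distances in doubling metrics.

The closest techniques are those of Kozma et al. (2021), who estimate the volume of the metric polytope. Lemma 6(b) adapts their entropy pigeonhole argument and their use of divergence to bound violation probabilities; see also Tao (2006). Step 1 of Theorem 4 follows their quantile boxes. Their optimization can be solved on a single triangle. Ours cannot, because a mixed triangle of the two-block instance has a variance ratio above $\lambda$. Steps 2 and 3 supply the global argument. The degree-ratio inequality in Step 3 is a form of the friendship paradox (Feld, 1991).

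## 6. Conclusion

Succinct representations have asymptotic worst-case NMSE $(9-\sqrt{65})/8$ on metrics, and worst-case excess NMSE $1/3$ on non-negative Metric Nearness instances. Tropical inner products with $A+B\ge0$ approach both limits at widths independent of $N$. Our widths are far too large for direct use, and we leave open whether width $\mathrm{poly}(1/\varepsilon)$ suffices.

## A. Proof of Lemma 5

A law on $[L,U]$ satisfies $v\le(m-L)(U-m)$, because $\mathbb E(\xi-L)(U-\xi)\ge0$. If the interval has center $c$ and half-length $h$, then for $0\le\gamma\le1$,
$$\gamma q-v\ge\gamma m^2+(1-\gamma)\big((m-c)^2-h^2\big)\ge(1-\gamma)(\gamma c^2-h^2).\tag{5}$$

Let $(\mu,\nu)$ be admissible. If $w=0$, both laws are point masses, and both functions are non-negative on them. Otherwise, rescale the laws and $\theta$ so that $w=1$. Both intervals then have center at least $2+t$.

Since $\min(v,\theta)\le(1-p)v+p\theta$ for $p\in[0,1]$, the claim for $F_{\rho,\theta}$ follows once we find $p_1,p_2\in[0,1]$ with $p_1+p_2=2\rho$ and
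$$(1-p_1)v(\mu)+(1-p_2)v(\nu)\le\Lambda(\rho)\,(q(\mu)+q(\nu)).\tag{6}$$

**Case 1: $1/7\le t\le1$.** By (5) with $\gamma=1/9$,
$$\frac{q(\mu)+q(\nu)}9-v(\mu)-v(\nu)\ge\frac89\Big(\frac29(2+t)^2-1-t^2\Big)=\frac8{81}(7t-1)(1-t)\ge0.$$
This gives (6) with $p_1=p_2=\rho$. It also handles $F_{\rm near}$, because
$$F_{\rm near}=\tfrac14m^2-2v+3\,\mathbb E(\tfrac34m-\xi)_+^2\ \ge\ \tfrac14m^2-2v=\tfrac94\big(\tfrac q9-v\big).\tag{7}$$

**Case 2: $t<1/7$.** By (5) with $\gamma=\lambda$ and $c\ge2$,
$$\lambda q(\mu)-v(\mu)\ge(1-\lambda)(4\lambda-1)=-4\lambda.$$
For $\nu$, we have $m\ge b\ge2$, so $v\le2t(m-b)$ and $m^2-4\ge4(m-b)$. Thus
$$v(\mu)\le\lambda(q(\mu)+4),\qquad v(\nu)\le\frac{m(\nu)^2-4}{14}\le\frac{q(\nu)-4}{14}.\tag{8}$$
So (6) holds if both $(1-p_1)\lambda$ and $(1-p_2)/14$ are at most $\Lambda(\rho)$.

- For $\rho\le1/3$, take $p_1=2\rho$ and $p_2=0$. Here $\Lambda(\rho)\ge2/27>1/14$.
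- For $\rho>1/3$, take $1-p_1=(1-\rho)/2$ and $1-p_2=3(1-\rho)/2$. Both $\lambda/2$ and $3/28$ are less than $1/9$.

It remains to treat $F_{\rm near}$. By (7) and (8),
$$F_{\rm near}(\nu)\ge \frac{m(\nu)^2}{4}-\frac{m(\nu)^2-4}{7}\ge1.$$

For $\mu$, let $U=a+2\ge3$ and $u=U-m\in[0,2]$. Then $m\ge3-u$ and $v\le u(2-u)$. Apply $y_+^2\ge2hy-h^2$, valid for $h\ge0$, with $y=\frac34m-\xi$ and $h=(U-\xi)/8$. This gives
$$3\,\mathbb E(\tfrac34m-\xi)_+^2\ge\tfrac34\big(v-\tfrac{um}4\big)-\tfrac3{64}(u^2+v).$$
Substituting into (7),
$$64F_{\rm near}(\mu)\ge16m^2-12um-3u^2-83v\ge144-298u+108u^2.$$
The last step uses that $16m^2-12um$ increases for $m\ge1$. Since $298^2=88804<89856=4\cdot108\cdot208$, the right side exceeds $-64$. Hence $F_{\rm near}(\mu)>-1$, and the sum is non-negative. ∎

## B. Proof of Lemma 6

**(a)** We have $|u_i-u_l|\le M_{il}$, so $M_{il}+(u_l+u_j)\ge u_i+u_j$. This proves the triangle inequality for $M'$ when the two minima on its right side are attained by different kinds of term. The other cases are immediate. Rounding up is monotone and subadditive, so $R$ is a metric.

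The first three norm bounds follow from $0\le s\le r$, from $M_{ij}\le r_i+r_j$, and from $0\le R\le M+1/T$.

The number $M'_{ij}+(r_i-u_i)+(r_j-u_j)$ lies in $[M_{ij},r_i+r_j]$, and it equals $M_{ij}$ if $r_i,r_j\le T$. Also, $r_i+r_j-M_{ij}\le2\min(r_i,r_j)$. For independent uniform $i,j$, its mean squared difference from $M_{ij}$ is therefore at most
$$8\,\mathbb E[r_i^2]\Pr(r_j>T)\le8/T^2.$$
Rounding changes each entry by at most $2/T$, and $\sqrt8+2<5$.

**(b)** Let $x,y,z$ be independent uniform points, independent of the landmarks. For each fixed $n$, define the Shannon entropy
$$h_n=\mathsf H\big(R_{xy}\mid z_1,\dots,z_n,\tau_n(x),\tau_n(y)\big)\in[0,\ln(2T^2+1)].$$
Let $W=(z_1,\dots,z_n,\tau_n(x),\tau_n(y),\tau_n(z))$. By the chain rule and symmetry, and because conditioning reduces entropy,
$$\mathsf H(R_{xy},R_{xz},R_{yz}\mid W)\ge3\,\mathsf H(R_{xy}\mid W,z,R_{xz},R_{yz})=3h_{n+1}.$$
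The equality holds because $z$ acts as landmark $n+1$.

Given $W$, compare the joint law of the three distances with the product of their marginals, which are the laws $\mu_{PQ}$. The expected Kullback–Leibler divergence is
$$3h_n-\mathsf H(R_{xy},R_{xz},R_{yz}\mid W)\le3(h_n-h_{n+1}).$$
The joint law never violates a triangle inequality. If the product does so with probability $p$, the divergence is at least $-\ln(1-p)\ge p$. Averaging over $n$ telescopes to
$$\mathbb E\eta\le3\ln(2T^2+1)/\ell=O(T^{-15}).$$
Jensen's inequality gives (b).

**(c)** Let $g$ and $\bar g$ be the vectors of row means of $R$ and $\bar R$. Then $\langle R-\bar R,S\rangle=2\langle g-\bar g,s\rangle$, and $\bar g$ is the closest vector to $g$ that is constant on cells.

The vector with entries $n^{-1}\sum_{l\le n}R_{iz_l}$ is constant on cells, and its expected squared distance from $g$ is at most $\|R\|^2/\ell$. Thus $\mathbb E\|g-\bar g\|^2=O(1/\ell)$. Cauchy–Schwarz gives (c).

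**(d)** Put $\Gamma_{PQ}=\kappa\, m(\mu_{PQ})$. Averaging the triangle inequality over independent points of any three cells, not necessarily distinct, shows that $\Gamma$ satisfies it.

We use a variant of the Fréchet embedding, with one column for each cell $Q$. For $i\in P$, set
$$B_{iQ}=s_i+\Gamma_{PQ},\qquad A_{iQ}=\begin{cases}s_i,&Q=P,\\ s_i-\Gamma_{PQ},&Q\ne P.\end{cases}$$
Then $A+B\ge0$. For $i\in P$ and $j\in P'$, we have $A_{iQ}+B_{jQ}\le\Gamma_{PP'}+s_i+s_j$, with equality at $Q=P$. Hence $A\odot_{\max}B^T=\kappa\bar R+S$.

There are at most $K=(2T^2+1)^{2\ell}$ cells, so the width is at most $K$ and the rank is at most $K+2$. The matrix is determined by:

- the cell labels, which take $O(N\log K)$ bits;
- the non-negative integers $Ts_i$, whose sum is at most $TN$, which take $O(N\log T)$ bits;
- the integer sums of $TR$ over pairs of cells, which take $O(K^2\log(TN))$ bits.

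The total is at most $kN$ for a suitable $k=2^{\mathrm{poly}(T)}\ge K+2$. Repeating columns brings the width to $k$. ∎
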